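\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\reals}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{The degree of a positive polynomial likelihood ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
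\maketitle

\begin{abstract}
We determine, up to constant factors, the least degree of a non-negative polynomial likelihood ratio that reproduces $m$ given moments, counted together with $m$. The formula holds for every admissible moment vector under a Gaussian, Gamma or Beta reference, and its constants depend neither on the moments nor on their number. Its main term is the norm of an explicit Cauchy matrix built from a quadrature rule for the moments. For generalized hyperbolic references the same norm determines the logarithm of the degree. For the Gaussian reference in several variables we determine the degree up to powers of $\log m$, and show that the restriction to sums of squares costs no more than such powers. We apply the results to the transition density of a jump-diffusion and to the choice of reference for option-implied distributions.
\end{abstract}

\section{Introduction}

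Any $m$ moments can be reproduced by multiplying a reference density by a polynomial of degree $m$. The product is a probability density only if the polynomial is non-negative, and this requirement can force a far higher degree. This paper determines how much higher.

The question comes from \citet{ams}. They define the polynomial likelihood ratio (PLR) as the non-negative polynomial of least norm that satisfies given linear constraints, and use it to remove the negative values from the expansions of \citet{fms}. Their theory assumes a degree large enough for the constraints to be feasible. With $m$ moment constraints they call this degree $n(m)$ and leave it unspecified. The same question underlies the positivity regions of Gram--Charlier densities \citep{bd,jr,lz} and the skewness--kurtosis regions of semi-nonparametric densities \citep{gn,lms}. These regions have been computed one degree at a time.

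For the standard Gaussian reference our answer reads as follows. Let $m=2k$, and let $x_0,\dots,x_k$ and $\lambda_0,\dots,\lambda_k$ be the nodes and weights of the quadrature rule obtained from the Jacobi matrix of the moments (Section \ref{sec:invariants}). Let $\bm A$ be the matrix with zero diagonal and off-diagonal entries
\[
A_{jl}=\frac{\rho_j}{\rho_l}\,\frac1{x_j-x_l},\qquad \rho_j=\sqrt{\lambda_j}\prod_{l\ne j}|x_j-x_l| .
\]
Then the least feasible degree $n^*$ satisfies
\begin{equation}\label{eq:intro}
c\Big(\max_j x_j^2+\norm{\bm A}^2\Big)\le n^*+m\le C\Big(\max_j x_j^2+\norm{\bm A}^2\Big)
\end{equation}
with absolute constants $c,C>0$.\footnote{The summand $m$ cannot be dropped, because the moments of the reference itself are reproduced in degree zero.} There is no assumption on smoothness, on tails, or on the distance of the moments from the boundary of the moment cone. Only matrices of size $k+1$ are involved, although $n^*$ may be arbitrarily large.

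The argument has three steps. We first introduce a quantity, the resolution of a moment vector, that measures how much the norm of a polynomial can grow when its zeros are divided out. A non-negative polynomial density cannot have more resolution than its reference has at the combined degree, which gives the lower bound. We then show that the resolution is comparable to $\norm{\bm A}$. Finally we construct a matching density from products over the quadrature nodes of the reference.

The closest quantitative literature concerns the inner approximations of the moment cone introduced by \citet{las}. It estimates how well sum-of-squares (s.o.s.) densities of growing degree approach the minimum of a fixed polynomial, or the value of a fixed moment problem \citep{dkl19,dkl20,dkp}. For the Gaussian reference, \citet{gkk} prove the sharp rate $1/n$, with a constant that depends on the polynomial. In particular, they show that the smallest second moment attainable in degree $n$ is of order $1/n$, which corresponds to $m=2$ in \eqref{eq:intro}. \citet{hen} proves qualitative density theorems under Carleman's condition. To our knowledge, no earlier result gives the order of the degree needed to match an arbitrary moment vector exactly, uniformly in $m$.\footnote{On the circle, the problem is to find the shortest moving average with given autocovariances, as considered by \citet{ste}. In function theory it asks for an isometric multiplier between two finite-dimensional model spaces; see \citet{fhr} on multipliers. Weighted discrete Hilbert transforms such as $\bm A$ are a familiar tool in that subject \citep{bms}.}

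We give two applications. For the jump-diffusion studied by \citet{ams}, a degree linear in $m$ is feasible under every Gamma reference. For distributions of log returns, the two ways of misjudging the tails have very different costs. A Gaussian reference reproduces $m$ moments of a target with exponential tails in degree of order $m^2$. A generalized hyperbolic reference needs degree $\exp(\Theta(\sqrt m))$ for a Gaussian target.

Section \ref{sec:setup} fixes notation, and Section \ref{sec:invariants} introduces the resolution. Section \ref{sec:general} treats an arbitrary reference, Section \ref{sec:sharp} states the sharp formulas, and Section \ref{sec:multi} turns to several variables. Section \ref{sec:applications} contains the applications and Section \ref{sec:conclusion} some open points. Appendix \ref{app:facts} lists the classical facts we use, and Appendix \ref{app:proofs} contains the proofs.

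\section{The least feasible degree}

\subsection{Set-up and notation}\label{sec:setup}

Let $D$ be $\reals$, $\reals_+$ or $[-1,1]$, and let the reference $\PP$ be a probability measure on $D$ with a density and finite moments. Let $\bm\mu=[\mu_0,\dots,\mu_m]^\top$ with $\mu_0=1$ and $m\ge1$. We take $m$ even if $D=\reals$. The PLR of degree $n$ solves
\begin{equation}\label{eq:program}
\underset{\deg\xi\le n,\ \xi\ge0\text{ on }D}{\text{minimize}}\ \int\xi^2\,d\PP,\quad\text{subject to}\quad\int t^i\xi(t)\,d\PP(t)=\mu_i,\quad i=0,\dots,m .
\end{equation}
By strict convexity it exists and is unique whenever the constraints are feasible. We denote by $n^*$ the least $n$ for which they are. Let $L_{\bm\mu}$ be the linear functional with $L_{\bm\mu}(t^i)=\mu_i$.

\begin{assumption}[Admissibility]\label{ass:adm}
$L_{\bm\mu}(p)>0$ for every non-zero polynomial $p$ of degree at most $m$ that is non-negative on $D$.
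\end{assumption}

This condition is necessary for $n^*<\infty$. It holds for the moments of any distribution on $D$ with infinite support.

To treat the three domains together, let $\Gamma$ be the real line or the unit circle $\TT$. Let $\CC[t]_k$ be the complex polynomials of degree at most $k$, and let $\cT_k$ be the real span of the functions $|q|^2$ on $\Gamma$ with $q\in\CC[t]_k$. It consists of the real polynomials of degree at most $2k$ on the line, and of the real trigonometric polynomials of degree at most $k$ on the circle. A linear functional $L$ on $\cT_k$, $k\ge1$, is \emph{positive definite of order $k$} if
\[
\norm q_L^2:=L(|q|^2)>0\qquad\text{for all }q\in\CC[t]_k\setminus\{0\}.
\]
We write $L\preceq L'$ if $L(|q|^2)\le L'(|q|^2)$ for all $q\in\CC[t]_k$. For a measure $\PP$ on $\Gamma$, we denote by $\PP_N$ the functional it induces on $\cT_N$. A function $\xi$ \emph{reproduces} $L$ if $\xi\ge0$ on $\Gamma$ and $L(p)=\int p\,\xi\,d\PP$ for all $p\in\cT_k$.

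\begin{definition}[Lift]\label{def:lift}
We associate with $\bm\mu$ a functional $L$ of order $k$ on $\Gamma$.
\begin{enumerate}
\item Case $D=\reals$: $\Gamma=\reals$, $k=m/2$ and $L=L_{\bm\mu}$.
\item Case $D=\reals_+$: $\Gamma=\reals$, $k=m$ and $\phi(t)=t^2$, with the reflection $t\mapsto-t$.
\item Case $D=[-1,1]$: $\Gamma=\TT$, $k=m$ and $\phi(t)=\operatorname{Re}t$, with the reflection $t\mapsto\bar t$.
\end{enumerate}
In the last two cases the symmetric part of $p\in\cT_k$ equals $p_0\circ\phi$ with $\deg p_0\le k$, and we set $L(p)=L_{\bm\mu}(p_0)$. We lift $\PP$ to the symmetric measure on $\Gamma$ whose image under $\phi$ is $\PP$.
\end{definition}

Under Assumption \ref{ass:adm}, $L$ is positive definite. Let $N^*$ be the least $N\ge k$ such that an element of $\cT_{N-k}$ reproduces $L$. In the last two cases, the symmetric part of such an element also reproduces $L$. Hence
\begin{equation}\label{eq:Nstar}
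n^*+m=2N^*\quad\text{if }D=\reals,\qquad n^*+m=N^*\quad\text{otherwise.}
\end{equation}

Matrix norms are spectral norms. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Radius and resolution}\label{sec:invariants}

\begin{definition}\label{def:inv}
Let $L$ be positive definite of order $k$. Its \emph{resolution} $\Lambda(L)$ and, if $\Gamma=\reals$, its \emph{radius} $R(L)$ are given by
\[
\Lambda(L)^2:=\sup_{0\ne q\in\CC[t]_k}\ \sum_{z\in\Gamma:\,q(z)=0}\frac{\norm{q/(t-z)}_L^2}{\norm q_L^2},\qquad
R(L):=\sup_{0\ne q\in\CC[t]_{k-1}}\frac{\norm{tq}_L}{\norm q_L},
\]
where zeros are counted with multiplicity. Its \emph{Markov constant} $M(L)$ is the supremum of $\norm{q'}_L/\norm q_L$ over non-zero $q\in\CC[t]_k$.
\end{definition}

These quantities are insensitive to a bounded relative change of $L$. For $\alpha,\beta>0$, the definitions give
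\begin{equation}\label{eq:stable}
\alpha L\preceq L'\preceq\beta L\quad\Longrightarrow\quad\Lambda(L')\le\sqrt{\beta/\alpha}\,\Lambda(L),\quad R(L')\le\sqrt{\beta/\alpha}\,R(L).
\end{equation}

A \emph{canonical representation} of $L$ is an identity $L=\sum_{j=0}^k\lambda_j\delta_{x_j}$ on $\cT_k$, with distinct nodes $x_j\in\Gamma$ and positive weights $\lambda_j$. One always exists (Appendix \ref{app:facts}). On the line, let $p_0,\dots,p_k$ be the orthonormal polynomials of $L$, and define the Jacobi matrix $\bm J$ by $J_{ij}=L(tp_ip_j)$ for $i+j<2k$ and $J_{kk}=0$. Its eigenvalues are the nodes of a canonical representation. Its first $k$ columns form a matrix of norm $R(L)$, and its last column has norm at most $R(L)$. Therefore
\begin{equation}\label{eq:jacobi}
R(L)\le\norm{\bm J}=\max_j|x_j|\le\sqrt2\,R(L).
\end{equation}

For any canonical representation, put $\Omega=\prod_l(t-x_l)$, $\Omega_j=\Omega/(t-x_j)$ and $\rho_j=\sqrt{\lambda_j}\,|\Omega_j(x_j)|$. Its \emph{Cauchy matrix} $\bm A$ has entries
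\begin{equation}\label{eq:cauchy}
A_{jj}=0,\qquad A_{jl}=\frac{\rho_j}{\rho_l\,(x_j-x_l)}\quad(j\ne l).
\end{equation}

\begin{proposition}[Computing the resolution]\label{prop:cauchy}
For every canonical representation of a positive definite $L$ of order $k$,
\[
\tfrac14\norm{\bm A}\le\Lambda(L)\le3\norm{\bm A}\le6M(L).
\]
On the line, $M(L)\le4(2+\log k)\Lambda(L)$ and $k\le12R(L)\Lambda(L)$. On the circle, $k\le26\Lambda(L)$.
\end{proposition}

We need both descriptions of the resolution. Definition \ref{def:inv} makes the stability \eqref{eq:stable} evident, while the matrix \eqref{eq:cauchy} controls the errors in our construction.

\subsection{Feasibility for a general reference}\label{sec:general}

\begin{theorem}[Feasibility]\label{th:general}
Let $\PP$ be a probability measure on $\Gamma$ with infinite support and finite moments. Let $L$ be positive definite of order $k$, and let $N\ge k$.
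\begin{enumerate}
\item[(a)] If an element of $\cT_{N-k}$ reproduces $L$, then $\Lambda(L)\le\Lambda(\PP_N)$, and on the line also $R(L)\le R(\PP_N)$.
\item[(b)] Let $Y$ be the node set of a canonical representation of $\PP_N$. Suppose that every point of $[-3R(L),3R(L)]$, or of $\TT$ if $\Gamma=\TT$, has at least three points of $Y$ within distance $h$. If
\begin{equation}\label{eq:criterion}
h^2\,\Lambda(\PP_N)\,\Lambda(L)\le10^{-4},
\end{equation}
then an element of $\cT_{N-k}$ reproduces $L$.
\end{enumerate}
\end{theorem}

For the usual references, $h$ is of order $1/\Lambda(\PP_N)$. Condition \eqref{eq:criterion} then becomes $\Lambda(L)\le c\,\Lambda(\PP_N)$, which is the necessary condition up to a constant. The proof of (b) gives the density as a geometrically convergent series of explicit sums of squares.

\subsection{Sharp degree on $\reals$, $\reals_+$ and $[-1,1]$}\label{sec:sharp}

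A density on $\TT$ is \emph{doubling} if doubling the length of an arc about its center multiplies its mass by at most a fixed constant. The lift of every Beta density on $[-1,1]$ is doubling. A distribution on $\reals$ has \emph{exponential tails} if its density is comparable to
\begin{equation}\label{eq:exptail}
(1+|t|)^\gamma e^{-\alpha|t|+\beta t},\qquad|\beta|<\alpha,\quad\gamma\in\reals .
\end{equation}
This covers the generalized hyperbolic distributions with positive scale and $|\beta|<\alpha$.

\begin{theorem}[Least feasible degree]\label{th:sharp}
Let Assumption \ref{ass:adm} hold, let $L$ be the lift of $\bm\mu$, and write $R=R(L)$ and $\Lambda=\Lambda(L)$.
\begin{enumerate}
\item[(i)] If $\PP$ is a centered Gaussian distribution on $\reals$ or a Gamma distribution on $\reals_+$, then
\[n^*+m\asymp R^2+\Lambda^2 .\]
\item[(ii)] If $\PP$ is a Beta distribution on $[-1,1]$, or any distribution there with a doubling lift, then
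\[n^*+m\asymp\Lambda .\]
\item[(iii)] If $\PP$ has exponential tails on $\reals$, then
\[\log(n^*+m)\asymp\log(2+R)+\Lambda .\]
\end{enumerate}
The constants depend only on $\PP$.
\end{theorem}

By \eqref{eq:jacobi} and Proposition \ref{prop:cauchy}, one may replace $R$ by $\norm{\bm J}$ and $\Lambda$ by $\norm{\bm A}$, which gives \eqref{eq:intro}. The theorem also covers estimated moments. If the lift $\widehat L$ of the sample moments satisfies $\frac12L\preceq\widehat L\preceq2L$, then \eqref{eq:stable} shows that the sample and population values of the left-hand sides are comparable, whatever the value of $m$.

\begin{example}[Skewness and kurtosis]
Let $\PP$ be standard Gaussian, $m=4$, $\mu_1=0$ and $\mu_2=1$. Admissibility is Pearson's inequality $\delta:=\mu_4-\mu_3^2-1>0$. The orthonormal polynomials are $1$, $t$ and $(t^2-\mu_3t-1)/\sqrt\delta$. Comparing spectral and Frobenius norms gives $R^2\asymp\mu_4$ and $\Lambda^2\asymp M(L)^2\asymp1+(4+\mu_3^2)/\delta\asymp\mu_4/\delta$. On the whole admissible region, therefore,
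\[
n^*+4\asymp\mu_4+\frac{\mu_4}{\mu_4-\mu_3^2-1}.
\]
\end{example}

\begin{example}[The weights matter]
Let $\PP$ be standard Gaussian, and take the first $m=2k$ moments of a distribution on the points $x_j=(j-k/2)/\sqrt k$, $j=0,\dots,k$. Here $R^2\le k/4$, and $|\Omega_j(x_j)|$ is proportional to $1/\binom kj$. If the weights are proportional to $\binom kj^2$, then $\rho_j$ is constant. Hilbert's inequality gives $\norm{\bm A}\le\pi\sqrt k$, so $n^*\le Cm$. If the weights are proportional to $\binom kj$, then $A_{jl}^2=k\binom kl\big/\big(\binom kj(j-l)^2\big)$, so $n^*+m=2^{m/2+O(\log m)}$. The two distributions have the same support, and both are asymptotically normal.
\end{example}

\subsection{Several variables}\label{sec:multi}

Let $\PP$ be the standard Gaussian distribution on $\reals^d$. Let $m\ge2$ be even, and let $L$ be a linear functional on the real polynomials of total degree at most $m$, with $L(1)=1$. There are now two least degrees of a polynomial density that reproduces $L$. We write $n_+$ for the least degree among non-negative polynomials, and $n_{\rm sos}$ for the least degree among the s.o.s.\ polynomials used by \citet{ams}.

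For $r>0$, let $S(r)$ be the least $S\ge0$ such that
\begin{equation}\label{eq:score}
|L(\partial_ip)|\le S\,L(p),\qquad i=1,\dots,d,
\end{equation}
for all $p$ of degree at most $m$ that are non-negative on $[-r,r]^d$. We set $S(r)=\infty$ if there is no such $S$. Thus $S(r)$ bounds the relative speed at which a translation changes the expectations of these polynomials. Put
\[
E(L):=\inf_{r>0}\big(r^2+S(r)^2\big).
\]

\begin{theorem}[Several variables]\label{th:multi}
With absolute constants $c,C>0$,
\[
\frac{c\,E(L)}{\log^2m}\le n_++m\le n_{\rm sos}+m\le Cd^2E(L)\log^3m .
\]
In particular, $n_{\rm sos}\le Cd^2(n_++m)\log^5m$.
\end{theorem}

Non-negative polynomials in several variables need not be sums of squares. The theorem shows that this has little effect on the degree needed to match moments.

\section{Applications}\label{sec:applications}

We now fix a target distribution $\QQ$ and write $n^*(m)$ for the least feasible degree for its first $m$ moments. Constants in this section depend on $\PP$ and $\QQ$, but not on $m$.

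\subsection{Density expansions}

Consider the basic affine jump-diffusion
\[
dY_t=\kappa(\theta-Y_t)\,dt+\sigma\sqrt{Y_t}\,dW_t+dZ_t ,
\]
where $Z$ is a compound Poisson process with intensity $\lambda$ and exponential jumps of mean $\nu$, and all parameters are positive. \citet{ams} match five moments of its transition density in degree eight. Their parameters $\kappa=1$, $\nu=0.05$ and $\sigma=0.2$ satisfy the condition below.

\begin{corollary}\label{cor:bajd}
Suppose that $2\kappa\nu>\sigma^2$. Let $\QQ$ be the law of $Y_\Delta$ given $Y_0=y_0\ge0$, with $\Delta>0$, and let $\PP$ be any Gamma distribution. Then $n^*(m)\le Cm$ for all $m\ge1$.
\end{corollary}

Positivity thus multiplies the length of the expansion by a bounded factor, even when $d\QQ/d\PP$ is not square-integrable.

\subsection{References for option-implied distributions}

Option prices carry information about the moments of the log return. \citet{ams} model its distribution with a generalized hyperbolic reference, since a Gaussian reference does not give a square-integrable likelihood ratio when the target has exponential tails. Theorem \ref{th:sharp} shows what each choice costs in degree.

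\begin{corollary}\label{cor:tails}
For even $m\to\infty$, the size of $n^*(m)+m$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
&$\QQ$ centered Gaussian&$\QQ$ with exponential tails\\\hline
$\PP$ centered Gaussian&$\Theta(m)$&$\Theta(m^2)$\\
$\PP$ with exponential tails&$\exp(\Theta(\sqrt m))$&$m^{\Theta(1)}$
\end{tabular}
\end{center}
\end{corollary}

Square-integrability is therefore a poor guide to feasibility. The likelihood ratio is bounded in the lower left entry, and it fails to be square-integrable in the upper right one.

In all four cases $\QQ$ is determined by its moments. By the method of moments, the distributions defined by the solutions of \eqref{eq:program} converge weakly to $\QQ$ along any feasible degrees. Put payoffs are bounded continuous functions of the log return. Hence Gaussian PLRs of degree $O(m^2)$ give convergent put prices for targets with exponential tails, although the Hermite expansion diverges in $L^2_\PP$.

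\section{Conclusion}\label{sec:conclusion}

In one variable, the degree at which a positive polynomial likelihood ratio exists is governed by the radius and the resolution of the moments. Both are comparable to norms of small explicit matrices. For moment constraints, this replaces the feasibility assumption of \citet{ams} by a formula that is sharp up to constants.

We have not optimized the constants, and we do not know how far the logarithmic gap in Theorem \ref{th:multi} can be reduced. Our results concern the existence of the PLR. They do not estimate its $L^2_\PP$ error, and they do not cover constraints that are not polynomial, such as individual option prices.

\begin{thebibliography}{99}\small

\bibitem[Almeida et~al.(2019)]{ams} C.~Almeida, R.~Masini, and P.~Schneider. Constrained polynomial likelihood. arXiv preprint, first posted October 2019.

\bibitem[Barton and Dennis(1952)]{bd} D.~E. Barton and K.~E. Dennis. The conditions under which Gram--Charlier and Edgeworth curves are positive definite and unimodal. \emph{Biometrika}, 39:425--427, 1952.

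\bibitem[Belov et~al.(2011)]{bms} Y.~Belov, T.~Y. Mengestie, and K.~Seip. Discrete Hilbert transforms on sparse sequences. \emph{Proc. London Math. Soc.}, 103:73--105, 2011.

\bibitem[Bourgain and Tzafriri(1987)]{bt} J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 57:137--224, 1987.

\bibitem[de~Klerk and Laurent(2018)]{dkl19} E.~de~Klerk and M.~Laurent. A survey of semidefinite programming approaches to the generalized problem of moments and their error analysis. arXiv:1811.05439, 2018.

\bibitem[de~Klerk and Laurent(2020)]{dkl20} E.~de~Klerk and M.~Laurent. Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. \emph{Math. Oper. Res.}, 45:86--98, 2020.

\bibitem[de~Klerk et~al.(2020)]{dkp} E.~de~Klerk, D.~Kuhn, and K.~Postek. Distributionally robust optimization with polynomial densities: theory, models and algorithms. \emph{Math. Program.}, 181:265--296, 2020.

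\bibitem[Filipovi\'c et~al.(2013)]{fms} D.~Filipovi\'c, E.~Mayerhofer, and P.~Schneider. Density approximations for multivariate affine jump-diffusion processes. \emph{J. Econometrics}, 176:93--111, 2013.

\bibitem[Fricain et~al.(2016)]{fhr} E.~Fricain, A.~Hartmann, and W.~T. Ross. Multipliers between model spaces. arXiv:1605.07418, 2016.

\bibitem[Gallant and Nychka(1987)]{gn} A.~R. Gallant and D.~W. Nychka. Semi-nonparametric maximum likelihood estimation. \emph{Econometrica}, 55:363--390, 1987.

\bibitem[Gribling et~al.(2026)]{gkk} S.~Gribling, I.~Klep, and P.~Kumar. Convergence rates for Lasserre's upper-bound hierarchy on $\reals^d$ with Gaussian measure. arXiv:2610.22030, 2026.

\bibitem[Henrion(2025)]{hen} D.~Henrion. Density, determinacy, duality and a regularized moment-SOS hierarchy. arXiv:2512.05612, 2025.

\bibitem[Jondeau and Rockinger(2001)]{jr} E.~Jondeau and M.~Rockinger. Gram--Charlier densities. \emph{J. Econom. Dynam. Control}, 25:1457--1483, 2001.

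\bibitem[Jones et~al.(1989)]{jnt} W.~B. Jones, O.~Nj{\aa}stad, and W.~J. Thron. Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. \emph{Bull. London Math. Soc.}, 21:113--152, 1989.

\bibitem[Koekoek et~al.(2010)]{kls} R.~Koekoek, P.~A. Lesky, and R.~F. Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kp} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34:43--68, 1970.

\bibitem[Lasserre(2011)]{las} J.~B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. \emph{SIAM J. Optim.}, 21:864--885, 2011.

\bibitem[Le\'on et~al.(2009)]{lms} \'A.~Le\'on, J.~Menc\'ia, and E.~Sentana. Parametric properties of semi-nonparametric distributions, with applications to option valuation. \emph{J. Bus. Econom. Statist.}, 27:176--192, 2009.

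\bibitem[Lin and Zhang(2022)]{lz} W.~Lin and J.~E. Zhang. The valid regions of Gram--Charlier densities with high-order cumulants. \emph{J. Comput. Appl. Math.}, 407:113945, 2022.

\bibitem[Mastroianni and Totik(2000)]{mt} G.~Mastroianni and V.~Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. \emph{Constr. Approx.}, 16:37--71, 2000.

\bibitem[Schm\"udgen(2017)]{sch} K.~Schm\"udgen. \emph{The Moment Problem}. Springer, 2017.

\bibitem[Szeg\H{o}(1975)]{sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

\end{thebibliography}

\appendix

\section{Positive polynomials and quadrature}\label{app:facts}

We use the following facts.

\begin{enumerate}
\item[(F1)] Every non-negative element of $\cT_n$ equals $|s|^2$ on $\Gamma$ for some $s\in\CC[t]_n$. Every real polynomial of degree at most $2k$ that is non-negative on $[-r,r]$ equals $q_1^2+(r^2-t^2)q_2^2$, with real $q_1,q_2$ of degrees at most $k$ and $k-1$ \citep[Chapter~I]{sze}.

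\item[(F2)] For $q\in\CC[t]_k$, we can write $|q|^2=\sum_i|q_i|^2$ on $\Gamma$, where each $q_i\in\CC[t]_k$ has all its zeros on $\Gamma$, and these include the zeros of $q$ on $\Gamma$ with their multiplicities. To see this, expand the factors of $|q|^2$ that belong to zeros off $\Gamma$. On the line use $|t-z|^2=(t-\operatorname{Re}z)^2+(\operatorname{Im}z)^2$. On the circle use $4|t-rw|^2=(1+r)^2|t-w|^2+(1-r)^2|t+w|^2$ for $r\ge0$ and $w\in\TT$.

\item[(F3)] Every positive definite $L$ has a canonical representation. On the line one may take the eigenvalues of $\bm J$ as nodes, with weights $L(1)$ times the squared first components of the normalized eigenvectors \citep[Chapter~9]{sch}. On the circle one may take a Szeg\H{o} quadrature rule \citep{jnt}. On the line, the Gauss rule of $\PP$ with $N+1$ nodes is a canonical representation of $\PP_N$.

\item[(F4)] The strictly upper triangular part of a matrix $\bm B$ of size $N+1\ge2$ has norm at most $C\log(N+1)\norm{\bm B}$ \citep{kp}.

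\item[(F5)] If $w$ is a doubling weight on the circle, then $\int|T'|^2w\le CN^2\int|T|^2w$ for all trigonometric polynomials $T$ of degree at most $N$ \citep[Theorem~4.1]{mt}.

\item[(F6)] For $\alpha>-1$, the orthogonal polynomial of degree $2n$ for the weight $|t|^{2\alpha+1}e^{-t^2}$ is the Laguerre polynomial $L_n^{(\alpha)}(t^2)$. For $t>0$, the function $u=e^{-t^2/2}t^{\alpha+1/2}L_n^{(\alpha)}(t^2)$ satisfies $u''+\big(4n+2\alpha+2-t^2+(\frac14-\alpha^2)t^{-2}\big)u=0$ \citep[(5.1.2)]{sze}.

\item[(F7)] For $\lambda>0$ and $0<\varphi<\pi$, the Meixner--Pollaczek weight is $e^{(2\varphi-\pi)t}$ times the squared modulus of the gamma function at $\lambda+\ii t$. Its orthonormal polynomials satisfy $tp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1}$, with
\[
a_j=\frac{\sqrt{j(j+2\lambda-1)}}{2\sin\varphi},\qquad b_j=-(j+\lambda)\cot\varphi
\]
\citep[Section~9.7]{kls}. By Stirling's formula, the weight is comparable to $(1+|t|)^{2\lambda-1}e^{-\pi|t|+(2\varphi-\pi)t}$. In particular, the density $\frac12\operatorname{sech}(\pi t/2)$ has $a_j=j$ and $b_j=0$, as one sees by rescaling the case $\lambda=\frac12$, $\varphi=\frac\pi2$.
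\end{enumerate}

\section{Proofs}\label{app:proofs}

We begin with coordinates. Fix a canonical representation of $L$ and put $a=\norm{\bm A}$. For $q\in\CC[t]_k$, write $q=\sum_lc_l\Omega_l$ and $v_l=\rho_lc_l$, so that $\norm q_L=\norm{\bm v}_2$. For each $j$ we have $q=\Omega_ju_j$, where
\[
u_j(t)=c_j+(t-x_j)\sum_{l\ne j}\frac{c_l}{t-x_l}.
\]
With $b_j:=\sum_{l\ne j}|A_{jl}||v_l|/|x_j-x_l|$, this gives
\begin{equation}\label{eq:u}
\rho_ju_j(x_j)=v_j,\qquad\rho_ju_j'(x_j)=(\bm A\bm v)_j,\qquad\rho_j|u_j''(x_j)|\le2b_j .
\end{equation}
Every row and every column of $\bm A$ has norm at most $a$. The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:sep}
\sum_{l\ne j}\frac1{|x_j-x_l|^2}=\sum_l|A_{jl}||A_{lj}|\le a^2,\qquad
\norm{\bm b}_2^2\le a^2\sum_{j,l}|A_{jl}|^2|v_l|^2\le a^4\norm{\bm v}_2^2 .
\end{equation}
In particular, the nodes are at least $1/a$ apart.

\bigskip
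\noindent\textit{Proposition \ref{prop:cauchy}}

\begin{proof}
If $v_j=0$, then $x_j$ is a zero of $q$, and
\[
\norm{q/(t-x_j)}_L^2\ge\lambda_j|q'(x_j)|^2=|(\bm A\bm v)_j|^2 .
\]
Hence $\norm{(\bm I-\bm E)\bm A\bm E}\le\Lambda(L)$ for every coordinate projection $\bm E$. The average of $(\bm I-\bm E)\bm A\bm E$ over all $2^{k+1}$ such projections is $\bm A/4$, because $\bm A$ has zero diagonal. This standard decoupling argument \citep[cf.][]{bt} gives $a\le4\Lambda(L)$.

For the upper bound, (F2) allows us to assume that all zeros $z_i$ of $q$ lie on $\Gamma$. By continuity we may also assume that none of them is a node. Differentiating $q'/q$ at $x_j$ gives
\[
\sum_i\frac1{(x_j-z_i)^2}=\sum_{l\ne j}\frac1{(x_j-x_l)^2}+\frac{u_j'(x_j)^2}{u_j(x_j)^2}-\frac{u_j''(x_j)}{u_j(x_j)} .
\]
On the line, the left side equals $\sum_i|x_j-z_i|^{-2}$. On the circle, $|x-z|^{-2}=\frac12-\operatorname{Re}\big(x^2/(x-z)^2\big)$, so this sum exceeds the modulus of the left side by at most $k/2$. There $|x_j-x_l|\le2$, so \eqref{eq:sep} gives $k/2\le2a^2$. In both cases, \eqref{eq:u} and \eqref{eq:sep} imply
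\begin{align*}
\sum_i\norm{q/(t-z_i)}_L^2&=\sum_j|v_j|^2\sum_i|x_j-z_i|^{-2}\\
&\le\sum_j\big(3a^2|v_j|^2+|(\bm A\bm v)_j|^2+2|v_j|b_j\big)\le6a^2\norm{\bm v}_2^2 .
\end{align*}
Thus $\Lambda(L)\le3a$.

Put $d_j=\sum_{l\ne j}(x_j-x_l)^{-1}$. Then $\sqrt{\lambda_j}\,|q'(x_j)|=|(\bm A\bm v)_j+d_jv_j|$, so $M(L)$ is the norm of $\bm A+\operatorname{diag}(d_j)$. It follows that $|d_j|\le M(L)$ and $a\le2M(L)$.

On the line, the separation of the nodes bounds the sum of the positive terms of $d_j$ by $a(1+\log k)$, and likewise for the negative terms. Hence $M(L)\le(2+\log k)a\le4(2+\log k)\Lambda(L)$. Finally, the $k+1$ nodes are at least $1/(4\Lambda(L))$ apart. They lie on $\TT$ or, by \eqref{eq:jacobi}, can be chosen in an interval of length $2\sqrt2R(L)$. This gives the two bounds on $k$.
\end{proof}

\begin{lemma}[Displacing the nodes]\label{lem:move}
Suppose that $|z_j-x_j|\le\varepsilon/a$ for all $j$, where $\varepsilon\le\frac12$. Then, for all $q\in\CC[t]_k$,
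\[
(1-2\varepsilon)^2\norm q_L^2\le\sum_j\rho_j^2|u_j(z_j)|^2\le(1+2\varepsilon)^2\norm q_L^2 .
\]
\end{lemma}

\begin{proof}
Put $\tau_j=z_j-x_j$. Since $(x_j-x_l)/(z_j-x_l)=1-\tau_j/(z_j-x_l)$, we have
\[
\rho_ju_j(z_j)=v_j+\tau_j(\bm A\bm v)_j-\tau_j^2\sum_{l\ne j}\frac{A_{jl}v_l}{z_j-x_l}.
\]
Here $|z_j-x_l|\ge|x_j-x_l|/2$, so the last sum has modulus at most $2b_j$. By \eqref{eq:sep}, the vector with entries $\rho_ju_j(z_j)$ is within $(\varepsilon+2\varepsilon^2)\norm{\bm v}_2\le2\varepsilon\norm{\bm v}_2$ of $\bm v$.
\end{proof}

\noindent\textit{Theorem \ref{th:general}}

\begin{proof}
(a) By (F1), the reproducing function is $|s|^2$ with $\deg s\le N-k$. The map $q\mapsto qs$ is then an isometry from $(\CC[t]_k,\norm\cdot_L)$ into $(\CC[t]_N,\norm\cdot_{\PP_N})$. It commutes with multiplication by $t$ and with division by $t-z$, and every zero of $q$ is a zero of $qs$. Both inequalities now follow from Definition \ref{def:inv}.

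(b) Let $\pi_y$ be the weight of the node $y\in Y$. Put $\Pi=\prod_{y\in Y}(t-y)$ and $r(y)=\sqrt{\pi_y}\,|\Pi'(y)|$. For $f\in\CC[t]_N$,
\begin{equation}\label{eq:residue}
\int|f|^2d\PP=\sum_{y\in Y}r(y)^2\,\big|\operatorname{Res}_y(f/\Pi)\big|^2 .
\end{equation}
Let $K$ be the norm of the Cauchy matrix of this representation. Two points of $Y$ are within $2h$ of each other, so \eqref{eq:sep} and Proposition \ref{prop:cauchy} give $1/(2h)\le K\le4\Lambda(\PP_N)$.

For $\xi\in\cT_{N-k}$, write $L_\xi(p)=\int p\,\xi\,d\PP$ on $\cT_k$. Steps 1 and 2 prove the following claim.
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{If }\tfrac12L\preceq L'\preceq\tfrac32L,\text{ then }\tfrac56L'\preceq L_\xi\preceq\tfrac76L'\\
\text{for some non-negative }\xi\in\cT_{N-k}.
\end{gathered}
\end{equation}
Put $\Lambda'=\Lambda(L')$ and $\eta=2\cdot10^{-4}$. By \eqref{eq:stable} and \eqref{eq:criterion}, $h^2\Lambda(\PP_N)\Lambda'\le\eta$. Consequently
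\[
h^2K\Lambda'\le4\eta,\qquad h\Lambda'\le8\eta .
\]

\emph{Step 1: moving the nodes into $Y$.}
Take a canonical representation of $L'$, with nodes $x_j$. On the line we take the one given by the Jacobi matrix, whose nodes lie in $[-3R(L),3R(L)]$ by \eqref{eq:stable} and \eqref{eq:jacobi}. The norm $a'$ of its Cauchy matrix satisfies $ha'\le4h\Lambda'\le32\eta$. In particular, the nodes are more than $100h$ apart.

For each $j$, choose a set $I_j=\{y_j,y_j',y_j''\}\subset Y$ of three points within $h$ of $x_j$. These sets are disjoint. Define
\[
\widetilde L=\sum_j\frac{\rho_j^2}{|\Omega_j(y_j)|^2}\,\delta_{y_j},\qquad\text{so that}\qquad\norm q_{\widetilde L}^2=\sum_j\rho_j^2|u_j(y_j)|^2 .
\]
Lemma \ref{lem:move} gives
\begin{equation}\label{eq:step1}
(1-64\eta)^2L'\preceq\widetilde L\preceq(1+64\eta)^2L' .
\end{equation}
From now on, $\Omega$, $\rho_j$, $c_j$, $v_j$, $u_j$, $\bm A$ and $a$ refer to $\widetilde L$ and its nodes $y_j$. By Proposition \ref{prop:cauchy} and \eqref{eq:stable}, $a\le4\Lambda(\widetilde L)\le5\Lambda'$.

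\emph{Step 2: an explicit density.}
Put $\omega_j=\prod_{y\in I_j}(t-y)$, and define
\[
s_j=\frac{\Pi}{\Omega\,(t-y_j')(t-y_j'')},\qquad
Z_j=\sum_{y\in I_j}\frac{r(y)^2}{|\omega_j'(y)|^2},\qquad
\xi=\sum_{j=0}^k\frac{\rho_j^2}{Z_j}\,|s_j|^2 .
\]
The denominator of $s_j$ divides $\Pi$. Hence $s_j$ is a polynomial of degree $N-k-2$, and $\xi$ is a non-negative element of $\cT_{N-k}$.

For $q\in\CC[t]_k$ we have $s_jq/\Pi=u_j/\omega_j$. Its residue is $u_j(y)/\omega_j'(y)$ at $y\in I_j$, it is $c_l/\big((y_l-y_j')(y_l-y_j'')\big)$ at $y_l$ for $l\ne j$, and it is zero elsewhere. By \eqref{eq:residue}, $L_\xi(|q|^2)=\Sigma_1+\Sigma_2$, where
\begin{align*}
\Sigma_1&=\sum_j\sum_{y\in I_j}\frac{r(y)^2}{Z_j|\omega_j'(y)|^2}\,\rho_j^2|u_j(y)|^2,\\
\Sigma_2&=\sum_j\frac{\rho_j^2}{Z_j}\sum_{l\ne j}\frac{r(y_l)^2|c_l|^2}{|y_l-y_j'|^2|y_l-y_j''|^2}.
\end{align*}
By the definition of $Z_j$, the quantity $\Sigma_1$ is a convex combination of the sums $\sum_j\rho_j^2|u_j(z_j)|^2$ with $z_j\in I_j$. We have $|z_j-y_j|\le2h$ and $2ha\le80\eta$. Lemma \ref{lem:move} therefore gives
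\[
(1-160\eta)^2\norm{\bm v}_2^2\le\Sigma_1\le(1+160\eta)^2\norm{\bm v}_2^2 .
\]
In $\Sigma_2$ we use $Z_j\ge r(y_j)^2/(2h)^4$, and the fact that $|y_l-y_j'|$ and $|y_l-y_j''|$ are at least $|y_l-y_j|/2$. This gives
\[
\Sigma_2\le256h^4\sum_l|v_l|^2\sum_{j\ne l}\frac{\rho_j^2}{\rho_l^2|y_j-y_l|^2}\cdot\frac{r(y_l)^2}{r(y_j)^2|y_l-y_j|^2}.
\]
The first fraction is $|A_{jl}|^2$. The second is the squared modulus of an entry of the Cauchy matrix of $\PP_N$, so it is at most $K^2$. Hence
\[
0\le\Sigma_2\le256h^4K^2a^2\norm{\bm v}_2^2\le(320\eta)^2\norm{\bm v}_2^2 .
\]
Since $\norm{\bm v}_2=\norm q_{\widetilde L}$, these bounds and \eqref{eq:step1} yield $0.9L'\preceq L_\xi\preceq1.1L'$. This proves \eqref{eq:claim}.

\emph{Step 3: exact matching.}
Put $L_0=L$. Given $L_i$ with $\frac12L\preceq L_i\preceq\frac32L$, choose $\xi_i$ for $L_i$ by \eqref{eq:claim}, and put
\[
L_{i+1}=L+2(L_i-L_{\xi_i}).
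\]
We have $\pm(L_i-L_{\xi_i})\preceq\frac16L_i\preceq\frac14L$. Hence $\frac12L\preceq L_{i+1}\preceq\frac32L$, and the recursion continues.

The functions $\xi_i$ are non-negative, and $\int\xi_i\,d\PP\le2L(1)$. They are therefore bounded in the finite-dimensional space $\cT_{N-k}$, and $\xi=\sum_{i\ge0}2^{-i-1}\xi_i$ is a non-negative element of that space. Since $L_{\xi_i}=L_i-\frac12L_{i+1}+\frac12L$ and the $L_i$ are bounded,
\[
L_\xi=\sum_{i\ge0}\big(2^{-i-1}L_i-2^{-i-2}L_{i+1}\big)+\tfrac12L=L .\qedhere
\]
\end{proof}

The next two lemmas provide the properties of the references that enter Theorem \ref{th:general}. Their constants depend only on $\PP$.

\begin{lemma}[Growth of radius and resolution]\label{lem:growth}
The following hold for all $N\ge1$.
\begin{enumerate}
\item[(i)] Let $\PP$ have a density on $\reals$ comparable to $|t|^\gamma\exp(-\beta t^2+\psi(|t|))$, with $\gamma>-1$, $\beta>0$ and $\psi$ Lipschitz. Then $R(\PP_N)+\Lambda(\PP_N)\le C\sqrt N$.
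\item[(ii)] If $\PP$ has a doubling density on $\TT$, then $\Lambda(\PP_N)\le CN$.
\item[(iii)] If $\PP$ has exponential tails, then $R(\PP_N)\asymp N$ and $\Lambda(\PP_N)\le C\log(N+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:stable}, we may replace the density by a comparable weight $w$. Let $p_j$ be its orthonormal polynomials, and let $(\cdot,\cdot)$ and $\norm\cdot$ refer to $L^2(w)$. By Proposition \ref{prop:cauchy}, it suffices to bound $M(\PP_N)$ in place of $\Lambda(\PP_N)$. Part (ii) is then (F5). On the line it suffices to consider real polynomials.

(i) Let $w=|t|^\gamma e^{-V}$, where $V$ is even and $V'-2\beta t$ is bounded. Integrating $(tp_j^2w)'$ gives $\int tV'p_j^2w=2j+\gamma+1$. Since $tV'\ge\beta t^2-C$, we get $\norm{tp_j}^2\le C(j+1)$. Multiplication by $t$ is tridiagonal in the basis $(p_j)$, so $R(\PP_N)\le C\sqrt N$.

Let $B$ be the operator on $\CC[t]_N$ whose matrix is the strictly upper triangular part of $\big[(V'p_j,p_i)\big]_{i,j}$. The term $2\beta t$ contributes a weighted shift of norm at most $C\sqrt N$. By (F4), the bounded term contributes at most $C\log(N+1)$. Thus $\norm B\le C\sqrt N$.

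Let $i<j$. If $i+j$ is even, then $(p_j',p_i)$ and $(V'p_j,p_i)$ vanish by symmetry. If $i+j$ is odd, then $p_ip_j$ vanishes at zero, and integration by parts gives
\[
(p_j',p_i)=\int(p_ip_j)'w=(V'p_j,p_i)-\gamma\int\frac{p_ip_j}{t}\,w .
\]
For even $j$ the last integral vanishes, because $p_i/t$ is a polynomial of degree less than $j$. It follows that $f'=Bf$ for even $f$, and $f'=Bf-\gamma f/t$ for odd $f$. For odd $f=tg$, integrating $(tg^2w)'$ gives
\[
(\gamma+1)\norm g^2=(f,V'g)-2(f,g')\le C\sqrt N\,\norm f\,\norm g ,
\]
where we used the bound on $R(\PP_N)$ and the fact that $g$ is even. So $\norm{f/t}\le C\sqrt N\norm f$. Even and odd polynomials are orthogonal, and hence $M(\PP_N)\le C\sqrt N$.

(iii) Let $w=e^{-V}$ be the weight \eqref{eq:exptail}, so that $V'$ is bounded. For $i<j$, integration by parts gives $(p_j',p_i)=(V'p_j,p_i)$. By (F4), $M(\PP_N)\le C\log(N+1)$.

For the radius, rescale so that $\alpha=\pi$, and choose an integer $s\ge0$ with $\gamma+2s>-1$. The density of $\PP':=(1+t^2)^s\PP$ is comparable to a Meixner--Pollaczek weight, so $R(\PP'_N)\asymp N$ by (F7). Multiplication by $(t+\ii)^s$ gives $R(\PP'_N)\le R(\PP_{N+s})$. Conversely, $(1+t^2)^s$ is a non-decreasing function of $t^2$. Reweighting $|q|^2d\PP$ by it cannot decrease the mean of $t^2$, so $R(\PP_N)\le R(\PP'_N)$. Hence $R(\PP_N)\asymp N$.
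\end{proof}

\begin{lemma}[Spacing of the nodes]\label{lem:mesh}
For all large odd $N$, the functional $\PP_N$ has a canonical representation with at least three nodes within $h$ of every point of $W$, in each of the following cases.
\begin{enumerate}
\item[(i)] $\PP$ has a density proportional to $|t|^\gamma e^{-\beta t^2}$ with $\gamma>-1$ and $\beta>0$, $W=[-c\sqrt N,c\sqrt N]$ and $h=C/\sqrt N$.
\item[(ii)] $\PP$ has a doubling density, $W=\TT$ and $h=C/N$.
\item[(iii)] $\PP$ has exponential tails, $W=[-N^{1/6},N^{1/6}]$ and $h=C/\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rescale so that $\beta=1$, and take the Gauss rule with $N+1=2n$ nodes. Apply (F6) with $\gamma=2\alpha+1$. The coefficient of $u$ is at least $N$ for $|\alpha|\sqrt{2/N}<t\le\sqrt{N/2}$. By Sturm's comparison theorem, every closed interval of length $\pi/\sqrt N$ in this range contains a node. The nodes are symmetric about zero, and the claim follows.

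For the other two cases we use a test polynomial. Suppose that $0\ne g\in\CC[t]_{N-1}$ satisfies
\begin{equation}\label{eq:needle}
\norm{(t-x)g}_{\PP_N}\le h_0\norm g_{\PP_N}.
\end{equation}
Evaluating both sides with any canonical representation shows that it has a node within $h_0$ of $x$. Applying this at three points whose consecutive distances are $3h_0$ produces three distinct nodes. It therefore suffices to prove \eqref{eq:needle} with $h_0$ of the stated order, for $x\in\TT$ in (ii) and for $|x|\le N^{1/5}$ in (iii).

(ii) Take $g=\big(\sum_{j=0}^{n-1}(t/x)^j\big)^s$, with $s$ fixed and $n=\lfloor N/s\rfloor$. Then $|g(t)|\le Cn^s(1+n|t-x|)^{-s}$ on $\TT$, and $|g(t)|\ge cn^s$ for $|t-x|\le1/n$. By doubling, the arc $|t-x|\le2^i/n$ has at most $C_0^i$ times the mass of the arc $|t-x|\le1/n$, where $C_0$ depends only on $\PP$. Choose $s$ with $4^{s-1}>C_0$. Summing over $i$ gives \eqref{eq:needle} with $h_0=C/N$.

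(iii) As in Lemma \ref{lem:growth}, rescaling and multiplying $g$ by $(t+\ii)^s$ reduces the claim to a Meixner--Pollaczek weight. We use a slowly modulated coefficient sequence, as \citet{gkk} do for Hermite polynomials. Fix a non-zero smooth function $\chi$ supported in $[\frac12,\frac34]$, and put
\[
g=\sum_{j\ge1}e^{\ii j\varphi}G(j)\,p_j,\qquad G(y)=y^{-1/2-\ii x}\,\chi\Big(\frac{\log y}{\log N}\Big).
\]
Then $\deg g\le N^{3/4}$ and $\norm g^2\ge c\log N$. By (F7), the coefficient of $p_j$ in $tg$ is $e^{\ii j\varphi}$ times
\[
a_{j+1}e^{\ii\varphi}G(j+1)+b_jG(j)+a_je^{-\ii\varphi}G(j-1).
\]
We have $2a_j\sin\varphi=j+\lambda-\frac12+O(1/j)$, and $|G^{(i)}(y)|\le C(1+x^2)y^{-1/2-i}$ for $i\le2$. By Taylor's formula, the last display equals
\begin{multline*}
\ii\big(jG'(j)+\tfrac12G(j)\big)+O\big((1+x^2)j^{-3/2}\big)\\
=xG(j)+O\big(j^{-1/2}/\log N\big)+O\big((1+x^2)j^{-3/2}\big).
\end{multline*}
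Only indices with $\sqrt N-1\le j\le N$ contribute. For $|x|\le N^{1/5}$ we obtain
\[
\norm{(t-x)g}^2\le\frac C{\log N}+\frac{C(1+x^2)^2}{N}\le\frac C{\log N}.
\]
This is \eqref{eq:needle} with $h_0=C/\log N$.
\end{proof}

\noindent\textit{Theorem \ref{th:sharp}}

\begin{proof}
By \eqref{eq:Nstar}, it suffices to estimate $N^*$. A centered Gaussian density and the lift of a Gamma density are both proportional to $|t|^\gamma e^{-\beta t^2}$ with $\gamma>-1$. Thus the three cases of the theorem fall under the three cases of Lemmas \ref{lem:growth} and \ref{lem:mesh}.

The lower bounds follow from Theorem \ref{th:general}(a) with $N=N^*$ and Lemma \ref{lem:growth}.

For the upper bounds, the two lemmas bound $h^2\Lambda(\PP_N)$ by $C/\sqrt N$, $C/N$ and $C/\log N$ in the three cases. Theorem \ref{th:general}(b) therefore applies to every odd $N\ge\max(k,C)$ that satisfies, respectively,
\[
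N\ge C(R^2+\Lambda^2),\qquad N\ge C\Lambda,\qquad\log N\ge C\big(\log(2+R)+\Lambda\big).
\]
By Proposition \ref{prop:cauchy}, $1\le k\le12R\Lambda$ on the line and $1\le k\le26\Lambda$ on the circle. After enlarging the constants in the display, the requirement $N\ge\max(k,C)$ is thus automatic.
\end{proof}

\noindent\textit{Theorem \ref{th:multi}}

\begin{proof}
\emph{Lower bound.} Let $\xi\ge0$ of degree $n$ reproduce $L$. Its degree is even. Put $N=(n+m)/2$ and $r=4\sqrt N$. The Gauss rule with $N+1$ nodes for the standard Gaussian distribution has its nodes in $[-r/2,r/2]$, because its Jacobi matrix has zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt N$.

Apply this rule in the variables $t'=(t_2,\dots,t_d)$. It expresses $L$ as a positive combination of the functionals $p\mapsto L_{t'}(p(\cdot,t'))$. Here $L_{t'}$ is the univariate functional of order $m/2$ that is reproduced by $\xi(\cdot,t')$. Each non-zero $L_{t'}$ is positive definite. By Theorem \ref{th:general}(a), Lemma \ref{lem:growth} and Proposition \ref{prop:cauchy}, its Markov constant satisfies $M\le C\sqrt N\log m$. The same Gauss rule represents $L_{t'}$ by a positive measure on $[-r/2,r/2]$.

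Let $p\ge0$ on $[-r,r]^d$, and write $p(\cdot,t')=q_1^2+(r^2-t_1^2)q_2^2$ by (F1). With norms taken under $L_{t'}$,
\begin{align*}
|L_{t'}(\partial_1p(\cdot,t'))|&\le2M\norm{q_1}^2+(2Mr^2+r)\norm{q_2}^2,\\
L_{t'}(p(\cdot,t'))&\ge\norm{q_1}^2+\tfrac34r^2\norm{q_2}^2 .
\end{align*}
Sum over $t'$, and repeat the argument in each coordinate. This gives $S(r)\le C\sqrt N\log m$, and hence $E(L)\le CN\log^2m$.

\emph{Upper bound.} Fix $r$ with $S=S(r)<\infty$, and put $g_j=L((r+t_1)^j)$. By \eqref{eq:score}, $j|g_{j-1}|\le Sg_j$ for $1\le j\le m$. Since $g_0=1$, both $S$ and all $g_j$ are positive. By \eqref{eq:score} again, $L$ is non-negative on polynomials that are non-negative on $[-r,r]^d$. Therefore $g_m\le2rg_{m-1}$, and
\begin{equation}\label{eq:rS}
m\le2rS .
\end{equation}

Let $p$ have degree at most $m$ and be non-negative on $[-3r,3r]^d$. Put $F(z)=L(p(\cdot+z))$, a polynomial of degree at most $m$. On $[-2r,2r]^d$ we have $|\partial_iF|\le SF$, and hence $0\le F(z)\le e^{S\norm z_1}F(0)$.

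We extend this bound to all $z$. Suppose that a univariate polynomial $f$ of degree at most $m$ satisfies $|f(u)|\le e^{S|u|}$ for $|u|\le m/S$. Chebyshev's growth inequality gives $|f(u)|\le e^m(2S|u|/m)^m\le e^{2S|u|}$ for $|u|>m/S$. By \eqref{eq:rS} we can apply this to $F$ in one coordinate after another, and obtain
\begin{equation}\label{eq:F}
|F(z)|\le e^{2S\norm z_1}F(0),\qquad z\in\reals^d .
\end{equation}

Let $X$ have density $\frac12\operatorname{sech}(\pi x/2)$, and put $b=\EE e^{|X|}<\infty$ and $\varepsilon=1/(2bd)$. With $e_i$ the coordinate vectors, define commuting operators on the polynomials of degree at most $m$ by
\[
U_ip(t)=\EE\,p\Big(t+\frac{X}{2S}\,e_i\Big),\qquad T=\prod_{i=1}^d\frac{I+\varepsilon U_i}{1+\varepsilon}.
\]
Since $U_i-I$ is nilpotent and $\varepsilon<1$, the inverse of $I+\varepsilon U_i$ is its Neumann series. By \eqref{eq:F}, $|L(U_1^{j_1}\cdots U_d^{j_d}p)|\le b^{j_1+\dots+j_d}F(0)$. Separating the constant term of the series gives
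\[
L(T^{-1}p)\ge(1+\varepsilon)^d\big(2-(1-\varepsilon b)^{-d}\big)F(0)\ge0 .
\]
Thus $L\circ T^{-1}$ is non-negative on every polynomial of degree at most $m$ that is non-negative on $[-3r,3r]^d$. The convex cone generated by the point evaluations on this compact cube is closed. By separation, $L\circ T^{-1}$ belongs to it. Consequently $L$ is a finite mixture of the functionals $p\mapsto Tp(x)$ with $x\in[-3r,3r]^d$.

The functional $p\mapsto Tp(x)$ is integration against a product measure. Its $i$th factor is the image of $(\delta_0+\varepsilon L_X)/(1+\varepsilon)$ under $t\mapsto x_i+t/(2S)$, where $L_X$ is the functional of order $k=m/2$ induced by $X$. By (F7) and Lemma \ref{lem:growth}(iii), $R(L_X)\le m$ and $\Lambda(L_X)\le C\log m$. The recurrence in (F7) also gives $p_{2j+1}(0)=0$ and
\[
p_{2j}(0)^2=\prod_{l=1}^j\Big(\frac{2l-1}{2l}\Big)^2\le\frac1{2j+1},
\]
so $\delta_0\preceq C(\log m)L_X$. By \eqref{eq:stable}, $\Lambda(\delta_0+\varepsilon L_X)^2\le Cd\log^3m$.

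The affine map multiplies the resolution by $2S$. Each factor therefore has squared resolution at most $CdS^2\log^3m$, and radius at most $3r+m/(2S)\le4r$. By Theorem \ref{th:sharp}(i), its first $m$ moments are reproduced by a non-negative univariate polynomial of degree at most $C(r^2+dS^2\log^3m)$. This polynomial is s.o.s.\ by (F1). Multiplying over $i$ and mixing over $x$ gives an s.o.s.\ polynomial that reproduces $L$, of degree at most $Cd^2(r^2+S^2)\log^3m$. Finally, $m\le r^2+S^2$ by \eqref{eq:rS}, and we take the infimum over $r$.
\end{proof}

\noindent\textit{Corollary \ref{cor:bajd}}

\begin{proof}
Put
\[
a=\frac{2\kappa\theta}{\sigma^2},\quad g=\frac{2\lambda\nu}{2\kappa\nu-\sigma^2},\quad c_0=\frac{\sigma^2(1-e^{-\kappa\Delta})}{2\kappa},\quad c_1=c_0+\nu e^{-\kappa\Delta},
\]
so that $g>0$ and $c_0<c_1<\nu$. For $u\le0$, the affine transform formula gives $\EE e^{uY_\Delta}=\exp(\Phi(\Delta)+y_0\Psi(\Delta))$. Here $\Psi'=-\kappa\Psi+\sigma^2\Psi^2/2$ and $\Phi'=\kappa\theta\Psi+\lambda\nu\Psi/(1-\nu\Psi)$, with $\Psi(0)=u$ and $\Phi(0)=0$. Solving these equations yields
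\[
\EE e^{uY_\Delta}=(1-c_0u)^{-a}\exp\Big(\frac{y_0e^{-\kappa\Delta}u}{1-c_0u}\Big)\Big(\frac{1-c_1u}{1-\nu u}\Big)^g .
\]
The first two factors form the transform of a scaled noncentral chi-square density $f$. The function $f_1(y)=e^{y/\nu}f(y)$ is positive and continuous for $y>0$. It is comparable to $y^{a-1}$ near zero, and it decays exponentially because $c_0<\nu$.

With $s=1/\nu-u$ and $\beta=1/c_1-1/\nu$, the third factor is a constant multiple of $(1-\beta/(s+\beta))^{-g}$. By the binomial series, this is the Laplace transform at $s$ of $\delta_0+f_2(y)\,dy$, where
\[
f_2(y)=g\beta e^{-\beta y}\,{}_1F_1(1+g;2;\beta y)\asymp(1+y)^{g-1}
\]
by the standard asymptotics of Kummer's function. The density of $\QQ$ is thus a constant multiple of
\[
e^{-y/\nu}\big(f_1+f_1*f_2\big)(y)\asymp y^{a-1}(1+y)^{g-a}e^{-y/\nu}.
\]
Its lift has a density comparable to $|t|^{2a-1}\exp\big(-t^2/\nu+(g-a)\log(1+t^2)\big)$. Lemma \ref{lem:growth}(i), applied to this lift, gives $R^2+\Lambda^2\le Cm$. Theorem \ref{th:sharp}(i) completes the proof.
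\end{proof}

\noindent\textit{Corollary \ref{cor:tails}}

\begin{proof}
If $\QQ$ is Gaussian, Lemma \ref{lem:growth}(i) and the inequality $k\le12R\Lambda$ give $R\asymp\Lambda\asymp\sqrt m$. If $\QQ$ has exponential tails, Lemma \ref{lem:growth}(iii) gives $R\asymp m$ and $\Lambda\le C\log m$. The four entries follow from parts (i) and (iii) of Theorem \ref{th:sharp}.
\end{proof}

\end{document}
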